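\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\argmin}{\mathop{\rm arg\,min}}
\newcommand{\pf}[1]{\medskip\noindent{\sc Proof of #1.}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}
\title{Adaptive Estimation in Additive Models\\ With $\log\log n$ Inner-Product Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex estimators for additive models usually penalize each component through one or two inner-product norms, and their tuning depends on the smoothness of the component. The multi-resolution group Lasso (MR-GL) of Yao and Zhang uses about $\log n$ norms and adapts to the smoothness. Its authors argued heuristically that no fixed number of norms can do so. In this paper we prove their claim and show that the number needed is of order $\log\log n$. The lower bound covers every convex nondecreasing function of arbitrary inner-product norms, with arbitrary latent variables. The upper bound is attained by an explicit penalty that interleaves resolution levels. With $K$ norms, the smallest possible ratio to the minimax risk is $n^{\exp(-\Theta(K))}$. For norms that are diagonal in the multi-resolution basis, and smoothness above one, the ratio is $n^{\Theta(1/K)}$, so the MR-GL is optimal in that class. Below smoothness $1/2$, a single norm is enough.
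\end{abstract}

\section{Introduction}

The additive model (AM)
\begin{equation}\label{AM}
y_i=\sum_{j=1}^p f_j^*(x_{i,j})+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
avoids the curse of dimensionality. For fixed $p$ and $\alpha$-smooth components, the regression function can be estimated at the univariate squared error rate $n^{-2\alpha/(2\alpha+1)}$ \citep{stone}. When $p$ is large and $s_0$ components are nonzero, the benchmark is
\begin{equation}\label{rate}
s_0\big\{n^{-2\alpha/(2\alpha+1)}+(\log p)/n\big\}
\end{equation}
\citep{KY,RWY}. The standard method is penalized least squares,
\begin{equation}\label{PLS}
(\hat f_1,\dots,\hat f_p)\in\argmin\Big\{\frac12\Big\|y-\sum_j f_j\Big\|^2+\sum_j h_j(f_j)\Big\}.
\end{equation}
In most of this literature, $h_j$ is a convex function of very few inner-product norms. There is one in \citet{LZ}, \citet{MGB} and \citet{HHW}. There are two in \citet{KY}, \citet{RWY}, \citet{SS} and the Hilbert space case of \citet{TZ}. Where these methods are known to attain \eqref{rate}, their tuning depends on $\alpha$.

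The present work starts from \citet{YZ}. Their multi-resolution group Lasso (MR-GL) gives each dyadic block of coefficients its own norm, in the tradition of blockwise shrinkage \citep{EP,cai}. It attains \eqref{rate} with one fixed convex penalty, without knowledge of $\alpha$. They attribute the lack of adaptation of earlier methods to the number of norms, on the heuristic ground that boundedly many norms act like a fixed bandwidth. This leaves two questions. Is the limitation real, for all choices of norms and all ways of combining them? If so, are the $\log n$ norms of the MR-GL necessary?

The first question is delicate because the bandwidth of a norm-penalized estimator does depend on the data. A concave power of one Sobolev norm can adapt to the size of that norm; see \citet{vdG} for results of this type. We shall also see that a single norm adapts to all $\alpha$ in a compact subinterval of $(0,1/2)$. A proof must therefore use both convexity and the threshold $1/2$.

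In this paper we answer both questions. Consider the worst ratio of the risk to the minimax rate over a range $\alpha\in[\alpha_1,\alpha_2]$. Its smallest possible value with $K$ norms is as follows, up to constant factors.
\begin{center}
\begin{tabular}{llll}
\hline
Penalties & Range & Best ratio & Norms needed to adapt\\ \hline
general & $\alpha_2>1/2$ & $n^{\exp(-\Theta(K))}$ & $\Theta(\log\log n)$\\
diagonal & $\alpha_2>1$ & $n^{\Theta(1/K)}$ & $\Theta(\log n)$\\
either & $\alpha_2<1/2$ & $1$ & $1$\\ \hline
\end{tabular}
\end{center}
Thus every fixed number of norms loses a power of $n$. The MR-GL is optimal among diagonal penalties, but in general exponentially fewer norms suffice.

The main tool is a maximum principle for the expected value of the penalized least squares criterion (Proposition \ref{prop-max}). It expresses that $K$ norms can make at most $K$ independent thresholding decisions. We show that an adaptive estimator makes about $\log\log n$ of them. The proof of the principle borrows the dimension count behind rank reduction in semidefinite programming \citep{barvinok,pataki} and randomized rounding for intersections of ellipsoids \citep{NRT}. The matching penalty is a latent group Lasso \citep{JOV} with elastic net terms \citep{ZH,SS}. It reuses a bounded number of colors at each scale, as in the embedding of \citet{assouad}, and it is calibrated like the weighted discrepancy principle \citep{BM,stankewitz}.

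Earlier lower bounds for convex estimators concern a given penalty \citep{bellec}, separable penalties or preconditioned Lassos on ill-conditioned designs \citep{ZWJ,KKMR}, combinations of prescribed norms \citep{oymak}, or constant-factor gaps to the Bayes risk \citep{CM,TYR}. We know of no earlier bound on the number of norms needed to adapt to smoothness.

\medskip\noindent{\bf Notation:} $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms, and $\|v\|_{2,n}=\|v\|/\sqrt n$. The vector $v_\Lambda$ agrees with $v$ on $\Lambda$ and vanishes elsewhere, and $1_\Lambda$ is the indicator of $\Lambda$. Intervals of coordinates are sets of integers. We fix $0<\alpha_1<\alpha_2$. The positive constants $c,C$ depend on $(\alpha_1,\alpha_2)$ only and may change from line to line. Throughout, $n$ exceeds such a constant.

\section{Penalties generated by inner-product norms}

We first define the class of penalties and then construct a special member of it.

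\subsection{Multi-resolution structure}

Let the errors be iid Gaussian with known variance, normalized to one. Write \eqref{AM} as $y=\sum_jf_j^*+z$. The $j$-th component ranges over the span $V_j$ of $N=2^{k^*}$ basis vectors, orthonormalized in their natural order, and we identify $V_j$ with $\R^N$. The \emph{orthogonal case} is that of mutually orthogonal $V_j$. It includes the additive white noise model, in which the ambient dimension may exceed $n$. Put
\[
\Theta_\alpha=\Big\{\theta\in\R^N:\sum_\ell\ell^{2\alpha}\theta_\ell^2\le n\Big\},\qquad m_\alpha=n^{1/(2\alpha+1)},
\]
and assume $m_{\alpha_1}\le N\le n$. (The lower bounds use only $N\ge m_{\alpha_1}$.) The set $\Theta_\alpha$ is the unit Sobolev ball in the normalization $\|\cdot\|_{2,n}$. Its minimax risk in $\|\cdot\|^2$ is of order $m_\alpha$ \citep{pinsker}.

For a closed proper convex $h$ on $\R^N$, let
\[
e(y)=\min_x\big\{\|y-x\|^2/2+h(x)\big\},
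\]
and let $T_h(y)$ be the minimizer. With $z\sim N(0,I_N)$, the \emph{adaptation factor} of $h$ is
\[
\rho(h)=\sup_{\alpha_1\le\alpha\le\alpha_2}\ \sup_{\theta\in\Theta_\alpha}\ \frac{\E\|T_h(\theta+z)-\theta\|^2}{m_\alpha}.
\]
Always $\rho(h)\ge c$, and rate adaptation means $\rho(h)=O(1)$.

We call $h$ a \emph{$K$-norm penalty} if
\begin{equation}\label{Knorm}
h(x)=\inf\big\{\Phi(\|A_1u\|,\dots,\|A_Ku\|):\ Du=x\big\}.
\end{equation}
Here $u$ is a latent vector of any finite dimension, $D,A_1,\dots,A_K$ are arbitrary matrices, and $\Phi:[0,\infty)^K\to\R$ is continuous, convex and nondecreasing in each argument. All of them may depend on $n$, on the design and on $(\alpha_1,\alpha_2)$. The class contains sums, powers, maxima and infimal convolutions of inner-product seminorms. By the representer theorem, it contains penalties built from any $K$ reproducing kernel norms. We call $h$ \emph{diagonal} if $D=I$ and all $A_i$ are diagonal. With orthogonal resolution levels, the MR-GL penalty is diagonal with $K\asymp\log n$.

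Constraints such as $\|A_ix\|\le1$ or $A_ix=0$ arise from \eqref{Knorm} through pointwise limits of the maps $T_h$. Our lower bounds extend to such limits. Indeed, the maps are $1$-Lipschitz and fix $0$, so their risks converge uniformly on bounded sets.

\subsection{Estimation through interleaved groups}

Given a baseline level $k_*$, define the resolution levels $I_{k_*}=[1,2^{k_*}]$ and $I_k=(2^{k-1},2^k]$ for $k_*<k\le k^*$. Let $w_\ell=2^{2k/3}$ for $\ell\in I_k$. Put
\[
q=\lceil24\alpha_2\rceil+19,\qquad \nu_1=\lceil\log_2k^*\rceil,
\]
and choose an integer $\nu_0\in[0,\nu_1]$. For each \emph{scale} $\nu\in[\nu_0,\nu_1]$ and \emph{color} $a\in\{0,\dots,q-1\}$, form the group
\[
G=\bigcup\big\{I_k:\ k_*<k\le k^*,\ \lfloor k/2^\nu\rfloor\equiv a\ ({\rm mod}\ q)\big\}.
\]
A group consists of runs of $2^\nu$ consecutive levels, separated by gaps of $(q-1)2^\nu$ levels. Set
\[
\kappa_G=\sum_{\ell\in G}w_\ell^{-1}+2^{k_*/3},\qquad \tau_G=2^{(4\alpha_2+2)2^\nu}.
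\]
The \emph{interleaved penalty} is
\begin{equation}\label{inter}
h(x)=2^{(k_*+1)/2}\|x_{I_{k_*}}\|+\min\sum_G\Big\{\Big(\kappa_G\sum_{\ell\in G}w_\ell(x^G_\ell)^2\Big)^{1/2}+\frac{\|x^G\|^2}{2\tau_G}\Big\},
\end{equation}
where the minimum is over decompositions $x-x_{I_{k_*}}=\sum_Gx^G$ with $x^G$ supported on $G$. The quadratic terms add up to one squared norm. Hence \eqref{inter} is a $K$-norm penalty with $K=q(\nu_1-\nu_0+1)+2$, which is $O(\log\log n)$.

A large low-frequency signal ordinarily switches off the thresholding at every level that shares its norm. The quadratic term limits the share of the signal that a group will absorb, and passes the excess to coarser scales. Their gaps are wide enough to keep the noise out.

\section{Theoretical Results for Fixed Designs}

We treat one component first, then the AM, and finally the diagonal penalties.

\subsection{General error bounds}

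\begin{theorem}\label{th-lower}
Let $\alpha_2>1/2$. There is $c\in(0,1)$ such that, for all $K\ge1$, every $K$-norm penalty satisfies
\[
\rho(h)\ge c\,n^{c^K}.
\]
\end{theorem}

\begin{theorem}\label{th-upper}
For every $K\ge1$ there is a $K$-norm penalty with
\[
\rho(h)\le C\,n^{C2^{-K/q}}.
\]
In particular, the penalty \eqref{inter} with $\nu_0=0$ and a suitable $2^{k_*}\asymp\log n$ has $\rho(h)\le C$.
\end{theorem}

The next statement follows directly from the two theorems.

\begin{corollary}\label{cor-1}
Let $\alpha_2>1/2$. Order $\log\log n$ norms are necessary and sufficient for $\rho(h)=O(1)$. They remain necessary if a loss of $(\log n)^{O(1)}$ is tolerated. A loss of $n^{o(1)}$ is attainable if and only if $K\to\infty$.
\end{corollary}

The proof of Theorem \ref{th-lower} also applies when $\alpha>1/2$ is known and only the Sobolev radius is unknown, within a polynomial range. It rests on the following maximum principle, in which $C$ is a numerical constant.

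\begin{proposition}\label{prop-max}
Let $h$ be as in \eqref{Knorm} and $J>K$. Let $\Lambda_1,\dots,\Lambda_J$ be disjoint subsets of $[1,d]$, where $J^2\le d\le N$. Let $\mathcal B=\prod_j[1,B_j]\subset\R^J$ with $1<B_j\le\beta$. For $b\in\mathcal B$, let $y(b)$ be a standard Gaussian vector whose coordinates in $\Lambda_j$ are multiplied by $b_j$. Then, for any real $\pi_j$, the function $\Psi(b)=\E e(y(b))-\sum_j\pi_jb_j^2$ satisfies
\[
\max_{\mathcal B}\Psi\le\max_{\partial\mathcal B}\Psi+C\beta^2J^{1/2}d^{3/4}.
\]
\end{proposition}

If $T_h$ removes pure noise on $\Lambda_j$ but preserves a large signal there, then $\E e(y(b))$ grows at least linearly and less than quadratically in $b_j$. This produces an interior maximum in $b_j$. The condition $\alpha_2>1/2$ lets us arrange this for about $\log\log n$ blocks simultaneously.

Theorem \ref{th-upper} follows from a construction of subgradients.

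\begin{proposition}\label{prop-cert}
Let $h$ be as in \eqref{inter}. There is an event $\Omega$ of probability at least $1-C\exp(-c2^{k_*})$ on which $z\in\partial h(0)$ and the following holds. For every $\alpha\in(0,\alpha_2]$, $m\in[2^{k_*},N]$ and $\theta$ with $\sum_\ell\ell^{2\alpha}\theta_\ell^2\le m^{2\alpha+1}$, there are $x$ and $r\in\partial h(x)$ with
\[
\|x-\theta\|^2+\|r-z\|^2\le C\,4^{2^{\nu_0}}m.
\]
\end{proposition}

The bases of the exponentials in Theorems \ref{th-lower} and \ref{th-upper} do not match, so we obtain the order $\log\log n$ without its constant. Also, \eqref{inter} uses the exact noise level and a large $q$. It shows what is possible, and we do not propose it as a practical replacement for the MR-GL.

\subsection{Adaptive optimality in nonparametric AM}

Write $f^*=\sum_jf_j^*$, $\hat f=\sum_j\hat f_j$ and $S=\{j:f_j^*\ne0\}$. Given positive numbers $m_j$, $j\in S$, define a prediction factor in the manner of \citet{YZ}:
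\[
C_{\rm pred}(\xi,S)=\sup_{g_j\in V_j}\frac{\big\{\sum_{j\in S}m_j^{1/2}\|g_j\|-\xi^{-1}2^{k_*/2}\sum_{j\notin S}\|g_j\|\big\}_+^2}{\|\sum_jg_j\|^2\sum_{j\in S}m_j},
\]
with $0/0=0$. It involves whole components and may exceed their levelwise factor. Let $c^*$ be the smallest constant with $\|\sum_{j\in S}g_j\|^2\le c^*\sum_{j\in S}\|g_j\|^2$ for all $g_j\in V_j$. Both quantities are at most one in the orthogonal case.

\begin{theorem}\label{th-AM}
{\rm(i)} Let $\alpha_2>1/2$ and let $h_j$ in \eqref{PLS} be a $K$-norm penalty. For every design there are $\alpha\in[\alpha_1,\alpha_2]$ and $f_j^*\in\Theta_\alpha$ such that, whatever the other components and their penalties,
\[
\E\big[\|\hat f-f^*\|_{2,n}^2+\|\hat f_j-f_j^*\|_{2,n}^2\big]\ge c\,n^{c^K}n^{-2\alpha/(2\alpha+1)}.
\]
{\rm(ii)} Let $h_j=h+2^{k_*/2}\|\cdot\|$ for all $j$, with $h$ as in \eqref{inter} and $\nu_0=0$. For $j\in S$, suppose that the coefficients of $f_j^*$ satisfy $\sum_\ell\ell^{2\alpha(j)}\theta_{j,\ell}^2\le nR_j^2$ with $0<\alpha(j)\le\alpha_2$, and that $m_j=(nR_j^2)^{1/(2\alpha(j)+1)}\vee2^{k_*}\le N$. Then, for a constant $\xi$ and with probability at least $1-Cp\exp(-c2^{k_*})$,
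\[
\|\hat f-f^*\|_{2,n}^2\le C\big\{c^*+C_{\rm pred}(\xi,S)\big\}\sum_{j\in S}\Big\{R_j^{\frac2{2\alpha(j)+1}}n^{-\frac{2\alpha(j)}{2\alpha(j)+1}}+\frac{2^{k_*}}n\Big\}.
\]
\end{theorem}

With $2^{k_*}\asymp\log p$ and a bounded design factor, part (ii) gives \eqref{rate} and its version for unequal smoothness. It uses $O(\log\log n)$ norms per component and no knowledge of $S$, $\alpha(j)$ or $R_j$.

\subsection{Connection to the group Lasso theory}

Diagonal penalties include group Lassos with disjoint or overlapping groups, hierarchical penalties \citep{HSS}, and combinations of periodic Sobolev norms on a regular grid. For them the cost of using few norms is much higher.

\begin{theorem}\label{th-diag}
Let $\alpha_2>1$. For all $K\ge1$,
\[
c\,n^{c/K}\le\inf\big\{\rho(h):h\text{ is a diagonal $K$-norm penalty}\big\}\le C\,n^{1/K}.
\]
Thus order $\log n$ diagonal norms are necessary and sufficient for adaptation.
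\end{theorem}

The upper bound is attained by the MR-GL with adjacent levels merged. For a single function, cross-validation can evade our lower bounds. In the AM, tuning parameters are usually shared by all components, and then even an oracle choice among exponentially many penalties fails.

\begin{corollary}\label{cor-tune}
Let $\alpha_2>1$, fix $K$, and consider the orthogonal case with $p\ge m_{\alpha_1}$. For all large $n$ there is one $f^*$, with $f_j^*\in\Theta_{\alpha(j)}$ and $\alpha(j)\in[\alpha_1,\alpha_2]$ for $j\in S$, that has the following property. Let $\mathcal H$ be any family of at most $\exp(m_{\alpha_2})$ diagonal $K$-norm penalties, and let $\hat f^h$ solve \eqref{PLS} with $h_j\equiv h$. With probability at least $1-\exp(-m_{\alpha_2})$,
\[
\min_{h\in\mathcal H}\|\hat f^h-f^*\|_{2,n}^2\ge n^{c/K}\sum_{j\in S}n^{-2\alpha(j)/(2\alpha(j)+1)}.
\]
\end{corollary}

Finally, the threshold $1/2$ in Theorem \ref{th-lower} cannot be lowered. The following is a penalized form of the weighted discrepancy principle. We leave the case $\alpha_2=1/2$ open.

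\begin{proposition}\label{prop-low}
If $\alpha_2<1/2$, there is a single diagonal inner-product norm $h$ with $\rho(h)\le C$.
\end{proposition}

\section{Appendix}

We use the following standard facts. The function $e$ is convex, $\nabla e=I-T_h$, and both $T_h$ and $\nabla e$ are $1$-Lipschitz. Hence $\|T_h(\theta+z)-\theta\|$ is $1$-Lipschitz in $z$ and in $\theta$. If $r\in\partial h(x)$, then $T_h(x+r)=x$, so
\begin{equation}\label{cert}
\|T_h(\theta+z)-\theta\|\le\|x-\theta\|+\|r-z\|.
\end{equation}
We also use Gaussian concentration and the Gaussian Poincar\'e inequality. Extend $\Phi$ to $\R^K$ by $\Phi(a)=\Phi(a_+)$. For finite convex functions $a_i(\cdot)$, the subgradients of $\Phi(a(u))$ are the sums $\sum_i\lambda_iv_i$ with $\lambda\in\partial\Phi(a(u))\subset[0,\infty)^K$ and $v_i\in\partial a_i(u)$ \citep[Theorem D.4.3.1]{HL}.

\pf{Proposition \ref{prop-max}}
Replace $\Phi(a)$ by $\Phi(a)+\epsilon\sum_ia_i$. All minima below are then attained. As $\epsilon\downarrow0$, the resulting $\Psi$ decreases to the original one, uniformly on $\mathcal B$ by Dini's theorem. So we may assume attainment.

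\emph{Step 1: fixing the remaining noise.} Write $y(b)=z+Qg$. Here $z$ consists of the coordinates beyond $d$, $g\sim N(0,I_d)$, and $Q=Q(b)$ is an $N\times d$ matrix of operator norm at most $\beta$. Let $F_z(b)=\E_g e(z+Qg)-e(z)$. Since $\nabla e$ is $1$-Lipschitz, $F_z(b)$ is $\beta\sqrt d$-Lipschitz in $z$. Since also $\E g=0$, we have $|F_z(b)-F_z(b')|\le\beta d\|b-b'\|_\infty$. Apply the sub-Gaussian maximal inequality on a grid of mesh at most $\beta/d$ with $(d+1)^J$ points. It shows that some $z$ satisfies
\begin{equation}\label{freeze}
\sup_{b\in\mathcal B}|F_z(b)-\E F_z(b)|\le\beta\sqrt{2d\log\{2(d+1)^J\}}+2\beta^2\le C\beta^2J^{1/2}d^{3/4}.
\end{equation}
Fix this $z$. Note that $\E F_z(b)$ differs from $\E e(y(b))$ by a constant.

\emph{Step 2: an exact principle for a matrix problem.} Let $Y=[z\,|\,Q]$ and
\[
\bar e(b)=\min_U\big\{\|Y-DU\|_F^2/2+\Phi(\|A_1U\|_F,\dots,\|A_KU\|_F)\big\}.
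\]
Put $R=Y-DU$ and $a_i=\|A_iU\|_F$. The matrix $U$ is optimal if and only if there are $\lambda\in\partial\Phi(a)$ and matrices $\Xi_i$ with
\begin{equation}\label{KKT}
D^\top R=\sum_iA_i^\top\Xi_i,\qquad\|\Xi_i\|_F\le\lambda_i,\qquad\Xi_i=(\lambda_i/a_i)A_iU\ \text{ if }a_i>0.
\end{equation}
Suppose that the continuous function $\bar e(b)-\sum_j\pi_jb_j^2$ is maximized at an interior point $b$. Multiply the columns of $Y,U,R,\Xi_i$ indexed by $\Lambda_j$ by $(1+t\delta_j)^{1/2}$. Since $J>K$, we can choose $\delta\in\R^J\setminus\{0\}$ so that the $K$ numbers $\|A_iU\|_F^2+\|\Xi_i\|_F^2$ do not depend on $t$. For each $i$, either $A_iU=0$ or $\Xi_i$ is a multiple of $A_iU$, so both norms are unchanged. Thus \eqref{KKT} persists with the same $a$ and $\lambda$. The value $\|R\|_F^2/2+\Phi(a)-\sum_j\pi_jb_j^2(1+t\delta_j)$ is affine in $t$ and maximal at $t=0$, so it is constant. Increasing $t$ until the boundary is reached shows that the maximum is attained on $\partial\mathcal B$.

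\emph{Step 3: rounding.} Let $\eta=(K^2/d)^{1/4}\le1$. By Step 2 and \eqref{freeze}, it remains to prove, for each $b$,
\begin{equation}\label{round}
|\E_ge(z+Qg)-\bar e(b)|\le C\eta\beta^2d.
\end{equation}
By \eqref{KKT}, $R^\top DU=\sum_{a_i>0}(\lambda_i/a_i)(A_iU)^\top A_iU$. This matrix is positive semidefinite with trace $\langle\lambda,a\rangle$. Consider the $2K+2$ positive semidefinite matrices
\[
(A_iU)^\top A_iU,\qquad\Xi_i^\top\Xi_i,\qquad R^\top R,\qquad R^\top DU.
\]
Split each such $W$ into $W_{00}\in\R$, $W_{10}\in\R^d$ and $W_{11}\in\R^{d\times d}$. Expanding $Y=R+DU$ shows that the last two are dominated by $Y^\top Y$. For them, therefore, $W_{11}\preceq\beta^2I$.

Let $k=\lceil32K/\eta^2\rceil$. Let $\Pi$ be the projection onto the orthogonal complement of the vector $Q^\top\nabla e(z)$, all the vectors $W_{10}$, and the top $k\wedge d$ eigenvectors of every $W_{11}$. Its corank is at most $CK^2/\eta^2=C\eta^2d$. The operator norm of $\Pi W_{11}\Pi$ is at most $\tr(W_{11})/k$, so the variance of $g^\top\Pi W_{11}\Pi g$ is at most $2(\tr W_{11})^2/k$. By Chebyshev's inequality, with probability at least $3/4$ each of these $2K+2$ forms is within $\eta\tr W_{11}$ of its mean. Put $v=(1-\eta)\Pi g$ and $\bar v=(1,v^\top)^\top$. On that event,
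\begin{equation}\label{forms}
\bar v^\top W\bar v\le\tr W\ \text{ for all }W,\qquad \bar v^\top W\bar v\ge\tr W-C\eta\beta^2d\ \text{ for the last two}.
\end{equation}

Let $u=U\bar v$ and $r=R\bar v$, so that $z+Qv=Du+r$. As $\|A_iu\|\le a_i$, we get
\[
e(z+Qv)\le\|r\|^2/2+\Phi(a)\le\bar e(b).
\]
As $\|\Xi_i\bar v\|\le\lambda_i$ and $D^\top r=\sum_iA_i^\top\Xi_i\bar v$, the subgradient inequality for $\Phi$ gives $h(x)\ge\Phi(a)-\langle\lambda,a\rangle+\langle r,x\rangle$ for all $x$. With \eqref{forms}, this yields
\[
e(z+Qv)\ge\|r\|^2/2+\langle r,Du\rangle+\Phi(a)-\langle\lambda,a\rangle\ge\bar e(b)-C\eta\beta^2d.
\]

Finally, let $\tilde e(s)=e(z+Qs)-\langle\nabla e(z),Qs\rangle$. Then $\tilde e(v)=e(z+Qv)$, $\E\tilde e(g)=\E_ge(z+Qg)$ and $\|\nabla\tilde e(s)\|\le\beta^2\|s\|$. Since $\|v\|\le\|g\|$ and $\E\|g-v\|^2\le C\eta^2d$, the Poincar\'e inequality gives
\[
\E|\tilde e(v)-\E\tilde e(g)|\le C\eta\beta^2d+\beta^2\sqrt d\le C\eta\beta^2d.
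\]
By Markov's inequality, some $g$ satisfies both \eqref{forms} and $|\tilde e(v)-\E\tilde e(g)|\le C\eta\beta^2d$. This proves \eqref{round}. \qed

\pf{Theorem \ref{th-lower}}
By shrinking the range, assume $\alpha_1>1/2$. Put
\[
\gamma=\frac1{2\alpha_1+1},\quad\delta=\frac{1-2\gamma}4,\quad m_0=\lceil m_{\alpha_2}\rceil,\quad\rho=\rho(h)\vee1,\quad J=K+1.
\]
For $m\in[m_0,m_{\alpha_1}]$, say that $\theta$ \emph{has bandwidth $m$} if it is supported on $[1,m]$ and $\sum_\ell\ell^{2\alpha_1}\theta_\ell^2\le m^{1/\gamma}$. Such a $\theta$ lies in $\Theta_\alpha$ for the $\alpha$ with $m_\alpha=m$, so its risk is at most $\rho m$.

Choose $\epsilon\in(0,1)$ so small that $m_0n^{7\epsilon}\le m_{\alpha_1}$ and $n^{60\epsilon}\le m_0$ for large $n$. Let $X_j=n^{\epsilon(\delta/3)^{j-1}}$. We derive a contradiction from
\begin{equation}\label{contra}
X_J\ge C_1\rho,
\end{equation}
where $C_1$ is a large constant. Together with $\rho(h)\ge c$, this proves the theorem. Note that \eqref{contra} implies $J\le\log n$.

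Starting from $\mu_0=m_0$, we construct
\[
d_j=\lceil16\rho\mu_{j-1}\rceil,\qquad\Lambda_j=(d_j,2d_j],\qquad\mu_j=4d_jB_j^{2\gamma},
\]
together with $\pi_j>0$ and $X_j\le H_j<B_j\le X_j^4\wedge H_j^{1+\delta}$. The blocks are disjoint. Let $\psi_j(b_1,\dots,b_j)=\E e(y(b))$, with only the first $j$ blocks inflated. Let $\Psi_j=\psi_j-\sum_{i\le j}\pi_ib_i^2$ on $\mathcal B_j=\prod_{i\le j}[1,B_i]$; thus $\Psi_0=\psi_0$ is a constant. We prove by induction that
\begin{equation}\label{gap}
\max_{\mathcal B_j}\Psi_j-\max_{\partial\mathcal B_j}\Psi_j\ge d_jH_j/8.
\end{equation}

\emph{Sizes.} For $j>1$ we have $B_{j-1}^{2\gamma}\le H_{j-1}^{1-3\delta}\le H_{j-1}X_j^{-9}$. Hence $d_j\le68\rho d_{j-1}H_{j-1}X_j^{-9}$, and \eqref{contra} gives
\begin{equation}\label{size}
4\sqrt\rho\,d_jX_j^6\le d_{j-1}H_{j-1}/8.
\end{equation}
In particular, $d_jX_j^6\le d_1X_1^6\le m_0X_1^7$. So all blocks and bandwidths below are at most $d=\lfloor m_0X_1^7\rfloor\le m_{\alpha_1}$.

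\emph{Growth in $b_j$.} Fix $(b_i)_{i<j}\in\mathcal B_{j-1}$ and $b_j\in[1,X_j^4]$. Write $y(b)=\theta+z$, where $\theta$ is independent of $z$, has iid $N(0,b_i^2-1)$ entries on $\Lambda_i$, and vanishes elsewhere. Let $\theta'$ be obtained by projecting each $\theta_{\Lambda_i}$ onto the ball of radius $b_i\sqrt{d_i}$. Then $\E\|\theta-\theta'\|^2\le JX_1^8\le m_0$. Inductively,
\[
\sum_{i\le j}(2d_i)^{1/\gamma}b_i^2\le\mu_{j-1}^{1/\gamma}+(2d_j)^{1/\gamma}b_j^2\le(4d_jb_j^{2\gamma})^{1/\gamma}.
\]
So $\theta'$ has bandwidth $4d_jb_j^{2\gamma}$, and it has bandwidth $\mu_{j-1}$ when $b_j=1$. The Bayes risk $\mathcal R=\E\|T_h(y(b))-\theta\|^2$ therefore satisfies
\[
\mathcal R\le16\rho d_jb_j^{2\gamma},\qquad\text{and}\qquad\mathcal R\le4\rho\mu_{j-1}\le d_j/4\ \text{ if }b_j=1.
\]
Now $\partial\psi_j/\partial b_j=\E\langle\nabla e(y),y_{\Lambda_j}\rangle/b_j$ and $\nabla e(y)=z-\{T_h(y)-\theta\}$. Hence
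\[
|\partial\psi_j/\partial b_j-d_j/b_j|\le(d_j\mathcal R)^{1/2}.
\]
The derivative is at least $d_j/2$ at $b_j=1$, and by convexity for all $b_j\ge1$. It is at most $5d_j(\rho b_j)^{1/2}$. Therefore
\begin{equation}\label{growth}
d_j(b_j-1)/2\le\psi_j-\psi_{j-1}\le4\sqrt\rho\,d_jb_j^{3/2}.
\end{equation}

\emph{Choice of the next interval.} The function of one variable
\[
\Gamma(b_j)=\max_{\mathcal B_{j-1}}\{\Psi_{j-1}+\psi_j-\psi_{j-1}\}-\max_{\mathcal B_{j-1}}\Psi_{j-1}
\]
obeys the bounds in \eqref{growth} as well. Consider the points $X_j^{1+i\delta}$ for $0\le i\le I=\lceil2/\delta\rceil$. The last one lies in $[X_j^3,X_j^4]$. From the first to the last, $\Gamma(t)/t^2$ is multiplied by at most $16(\rho/X_j)^{1/2}\le4^{-I}$. So two consecutive points $H_j<B_j$ satisfy
\[
\pi_j:=\Gamma(B_j)/B_j^2\le\Gamma(H_j)/(4H_j^2).
\]
Taking $b_j=H_j$ gives
\[
\max\Psi_j\ge\max\Psi_{j-1}+3\Gamma(H_j)/4\ge\max\Psi_{j-1}+d_jH_j/8.
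\]
On $\partial\mathcal B_j$ we have $\Psi_j\le\max\Psi_{j-1}$. For $b_j\in\{1,B_j\}$ this holds because $\Gamma(b_j)\le\pi_jb_j^2$. For $(b_i)_{i<j}\in\partial\mathcal B_{j-1}$ it follows from \eqref{gap} at stage $j-1$, \eqref{growth} and \eqref{size}. This proves \eqref{gap}.

At $j=J$, the gap \eqref{gap} is at least $m_0$. Proposition \ref{prop-max} with $\beta=X_1^4$ bounds it by $CJ^{1/2}X_1^{14}m_0^{3/4}$. This is less than $m_0$ for large $n$, because $X_1^{15}\le m_0^{1/4}$ and $J\le\log n$. \qed

\pf{Proposition \ref{prop-cert}}
\emph{The event.} For later use, let $w_\ell=2^{\omega k}$ on $I_k$ with any fixed $\omega\in(1/2,1)$. Put $\omega'=(2\omega+1)/4\in(1/2,\omega)$, and let $\Omega$ be the event that
\[
\big|\|z_{I_k}\|^2-|I_k|\big|\le(1-2^{\omega'-\omega})\,2^{k_*+\omega'(k-k_*)}\qquad\text{for all }k.
\]
For $t\le2^k$, a deviation larger than $t$ has probability at most $2\exp(-t^2/2^{k+3})$. Summing over $k$ gives $\Prob(\Omega^c)\le C\exp(-c2^{k_*})$. On $\Omega$, for every union $F$ of levels,
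\begin{equation}\label{noise}
\|z_{I_k}\|^2\le2^{k+1},\qquad\Big|\sum_{\ell\in F}(z_\ell^2-1)/w_\ell\Big|\le2^{(1-\omega)k_*}.
\end{equation}
Now take $\omega=2/3$ and work on $\Omega$.

\emph{The conjugate.} The baseline block separates from the rest. There $z$ is a subgradient at $0$. For general $\theta$ we take $x=\theta$ and any subgradient $r$, at a cost of $C2^{k_*}$. On the other coordinates, the conjugate of $h$ is
\[
h^*(r)=\sum_G\frac{\tau_G}2\,{\rm dist}^2(r_G,\mathcal E_G),\qquad\mathcal E_G=\Big\{v\in\R^G:\sum_{\ell\in G}v_\ell^2/w_\ell\le\kappa_G\Big\}.
\]
So $r\in\partial h(x)$ if and only if $x=\nabla h^*(r)$. Projecting onto the ellipsoids, this reads
\begin{equation}\label{grad}
x_\ell=r_\ell\sum_{G\ni\ell}\frac{\tau_Gu_G}{u_G+w_\ell},\qquad\sum_{\ell\in G}\frac{w_\ell r_\ell^2}{(w_\ell+u_G)^2}\le\kappa_G.
\end{equation}
Here $u_G=0$ if $r_G\in\mathcal E_G$; otherwise $u_G>0$ and equality holds. By \eqref{noise}, $z_G\in\mathcal E_G$ for all $G$, so $z\in\partial h(0)$.

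\emph{Construction.} Let $k_0=\lceil\log_2m\rceil$ and $M=k_0+L$, where $L=2^{\nu_0+1}+L_0$ and $L_0$ is a large integer constant. Call the levels in $(k_*,M]$ \emph{low} and those above $M$ \emph{high}. Let $\theta'$ be $\theta$ truncated after level $k_0$, so that $\|\theta-\theta'\|^2\le m$. Set $r=z$ on the high levels. Choose the low part of $r$ to minimize $h^*(r)+\|(r-\theta')_{\rm low}\|^2/2$, and let $x=\nabla h^*(r)$. Then $x+r=\theta'$ on the low levels. By \eqref{grad}, $r$ vanishes on the levels in $(k_0,M]$. In view of \eqref{noise}, it suffices to show
\begin{equation}\label{goal}
\|r_{\rm low}\|^2+\|x_{\rm high}\|^2\le C2^M.
\end{equation}
Let $b_G$ and $P_G$ be the sums of $1/w_\ell$ and of $w_\ell r_\ell^2/(w_\ell+u_G)^2$ over the low part of $G$. We have $0\le1/w-w/(w+u)^2\le2u/w^2$ and $\sum_{\rm high}z_\ell^2/w_\ell^2\le C2^{-M/3}$. Thus \eqref{noise} and \eqref{grad} give
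\begin{equation}\label{budget}
P_G\le b_G+2^{1+k_*/3}+Cu_G2^{-M/3},\qquad P_G\ge b_G\ \text{ if }u_G>0.
\end{equation}

\emph{The low levels.} We claim that
\begin{equation}\label{resid}
2^{-2k/3}\|r_{I_k}\|^2\le C2^{(k+M)/6},\qquad k_*<k\le k_0.
\end{equation}
Let $\nu$ be the largest scale with $2^\nu\le(M-k)/2$, which exists by the choice of $L$. Let $G$ be the group of scale $\nu$ containing $I_k$. Either $4\cdot2^\nu>M-k$ or $2^\nu\ge k^*$. In both cases $k_0-k\le4\cdot2^\nu$, and no later run of $G$ contains a low level. Consequently
\[
b_G\le C2^{(k+2^\nu)/3}\le C2^{(k+M)/6},\qquad\|\theta_{I_k}\|^2\le C2^{k+(2\alpha+1)(k_0-k)}\le C2^k\tau_G^2.
\]
If $u_G\ge2^{2k/3}$, then \eqref{grad} gives $\|r_{I_k}\|^2\le4\|\theta_{I_k}\|^2/\tau_G^2\le C2^k$. Otherwise the left side of \eqref{resid} is at most $4P_G$, and \eqref{budget} applies. This proves \eqref{resid}. Summing it gives
\begin{equation}\label{sums}
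\|r_{\rm low}\|^2\le C2^M,\qquad\sum_{\rm low}r_\ell^2/w_\ell\le C2^{M/3-L/6},
\end{equation}
with $C$ independent of $L$.

\emph{The high levels.} Let $G$ have scale $\nu$, contain a high level, and have $u_G>0$. Then $G$ contains a low level, since otherwise $r_G=z_G\in\mathcal E_G$. Let $k_1$ be its last low level and $k_2$ its first high level. By \eqref{budget} and \eqref{sums},
\[
2^{k_1/3-1}\le b_G\le P_G\le C2^{M/3-L/6}.
\]
For large $L_0$ this forces $k_1<M$. So a run ends at $k_1$, and $k_2-k_1>(q-1)2^\nu$. By \eqref{budget} and \eqref{resid},
\[
u_G^2\le b_G^{-1}\sum_{\ell\in G,\ \rm low}w_\ell r_\ell^2\le C2^{7k_1/6+M/6}.
\]
The contribution of $G$ to $x_{\rm high}$ in \eqref{grad} therefore has squared norm at most
\[
C\tau_G^2u_G^22^{-k_2/3}\le C\tau_G^2\,2^{M-(q-1)2^\nu/3}\le C2^M4^{-2^\nu},
\]
by the choice of $q$. Summing these norms over the $q$ colors and all scales proves \eqref{goal}. \qed

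\pf{Theorem \ref{th-upper}}
For $K<q+2$, take $h=0$, for which $\rho(h)\le n$. Otherwise use \eqref{inter} with $\nu_0=(\nu_1+1-\lfloor(K-2)/q\rfloor)_+$. Choose $2^{k_*}\asymp\log n$ so that $\Prob(\Omega^c)\le n^{-2}$. For $\theta\in\Theta_\alpha$ we have $\|T_h(\theta+z)-\theta\|\le\sqrt n+\|z\|$, so $\Omega^c$ contributes $O(1)$ to the risk. Proposition \ref{prop-cert} with $m=m_\alpha$ and \eqref{cert} give $\rho(h)\le C4^{2^{\nu_0}}$. Finally, $2^{\nu_0}\le1+C2^{-K/q}\log n$. \qed

\pf{Theorem \ref{th-AM}}
Let $P_j$ be the projection onto $V_j$.

(i) Optimality in the $j$-th component gives $\hat f_j=T_{h_j}(f_j^*+P_jz+P_j\Delta)$, where $\Delta=\sum_{i\ne j}(f_i^*-\hat f_i)$. Hence
\[
\|T_{h_j}(f_j^*+P_jz)-f_j^*\|\le\|\hat f_j-f_j^*\|+\|\Delta\|\le2\|\hat f_j-f_j^*\|+\|\hat f-f^*\|.
\]
Square, take expectations, and apply Theorem \ref{th-lower}.

(ii) Suppose that every $P_jz$ lies in the event of Proposition \ref{prop-cert}. Take the pair $(x_j,r_j)$ from that proposition for $j\in S$, and $(0,P_jz)$ for $j\notin S$. Put $g_j=\hat f_j-x_j$ and $g=\sum_jg_j$. Optimality and the monotonicity of $\partial h$ give
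\[
\langle y-\hat f,g_j\rangle\ge\langle r_j,g_j\rangle+2^{k_*/2}(\|\hat f_j\|-\|x_j\|).
\]
Summing over $j$, we get, for a constant $\xi$,
\[
\langle\hat f-f^*,g\rangle\le\xi\sum_{j\in S}m_j^{1/2}\|g_j\|-2^{k_*/2}\sum_{j\notin S}\|g_j\|\le\xi\Big(C_{\rm pred}\sum_{j\in S}m_j\Big)^{1/2}\|g\|.
\]
Twice the left side equals $\|\hat f-f^*\|^2+\|g\|^2-\|\sum_jx_j-f^*\|^2$. Therefore $\|\hat f-f^*\|^2\le(Cc^*+\xi^2C_{\rm pred})\sum_{j\in S}m_j$. \qed

\pf{Theorem \ref{th-diag}}
\emph{Upper bound.} Let $L=\lceil k^*/K\rceil$, and cut $[1,N]$ into blocks $F_i$ at the points $2^{iL}$, $i\ge1$. Take $h(x)=\sum_i\lambda_i\|x_{F_i}\|$ with $\lambda_i=2^{1+iL/2}$. The norm of the error on $F_i$ is at most $(\|\theta_{F_i}\|\wedge2\lambda_i)+(\|z_{F_i}\|-\lambda_i)_+$. The second terms contribute $O(1)$ to the risk. The first terms contribute $C2^Lm_\alpha$ on blocks meeting $[1,m_\alpha]$ and $Cm_\alpha$ on the others.

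\emph{Test signals.} For the lower bound, assume $\alpha_1>1$ by shrinking the range. Use $m_0$ and the notion of bandwidth from the proof of Theorem \ref{th-lower}. Let $J=K+1$, let $X$ be the largest integer with $4m_0X^{2J}\le m_{\alpha_1}$, and let $Y=X^{(\alpha_1-1)/(\alpha_1+7)}$. We may assume that $Y$ exceeds a large constant $C_1$, since otherwise $\rho(h)\ge c$ suffices. Then $J\le\log n$. For $1\le k\le J$, put $d_k=m_0X^k$ and $\Lambda_k=(d_k,2d_k]$. Define
\[
\theta^k=\sum_{j<k}(X^{3/2}Y^6)^{k-j}1_{\Lambda_j},\qquad\theta^{k,j}=\theta^k+Y^{j-k}1_{\Lambda_j}\quad(j>k).
\]
Since $X^{2\alpha_1-2}=Y^{2\alpha_1+14}$, summing a geometric series shows that $\theta^k$ has bandwidth $d_k/Y$. It follows that $\theta^{k,j}$ has bandwidth $4d_jY^{j-k}$. We show that one of these at most $J^2$ signals has risk larger than $\rho=Y/C_1$ times its bandwidth. This gives the lower bound.

Suppose not. By concentration we can fix $z$ with three properties:
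\begin{itemize}
\item every test signal has squared error at most $4\rho$ times its bandwidth;
\item $\|z_{\Lambda_j}\|^2\le2d_j$ for all $j$;
\item $|z_\ell|\ge1/2$ on at least half of each $\Lambda_j$.
\end{itemize}
From that half of $\Lambda_j$, discard the coordinates where the error exceeds $1/4$ under $\theta^j$. Also discard those where it exceeds half the signal value under some $\theta^k$, $k>j$, or some $\theta^{k,j}$, $k<j$. The numbers discarded are bounded by geometric series with total at most $C\rho d_j/Y$. For large $C_1$, the remaining set $E_j$ has at least $d_j/4$ elements.

\emph{A matrix of rank at most $K$.} Fix $k$, and put $y=\theta^k+z$, $x=T_h(y)$, $r=y-x$ and $a_i=\|A_ix\|$. As in \eqref{KKT}, $r=\sum_iA_i\zeta_i$ with $\|\zeta_i\|\le\lambda_i$ and $\lambda\in\partial\Phi(a)$. If $a_i>0$, then $\zeta_i=t_iA_ix$ with $t_i=\lambda_i/a_i$. Define
\[
c_{ki}=\|(\zeta_i)_{\Lambda_k}\|,\qquad s_{ij}=\|A_i1_{E_j}\|,\qquad W_{kj}=d_j^{-1}\sum_{i\le K}c_{ki}s_{ij}.
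\]
The $J\times J$ matrix $W$ has rank at most $K$. Since $|r_\ell|\ge1/4$ on $E_k$, we have $W_{kk}\ge d_k^{-1}\sum_{E_k}|r_\ell|\ge1/16$.

For $j<k$, the vector $x$ has no zeros on $E_j$, so $a_i=0$ implies $s_{ij}=0$. Moreover,
\[
\sum_{a_i>0}t_i\|A_ix_{\Lambda_k}\|^2=\langle r,x_{\Lambda_k}\rangle\le d_k,\qquad
\sum_{a_i>0}t_is_{ij}^2=\sum_{\ell\in E_j}\frac{r_\ell}{x_\ell}\le\frac{C\sqrt{d_jd_k}}{(X^{3/2}Y^6)^{k-j}},
\]
where we used $\|r_{\Lambda_j}\|\le\|z_{\Lambda_j}\|+\|x-\theta^k\|\le C\sqrt{d_k}$. By Cauchy--Schwarz, $W_{kj}\le CY^{-3(k-j)}$.

For $j>k$, let $y^+=\theta^{k,j}+z$, and let $y^-$ be $y^+$ with its signs reversed on $\Lambda_k\cup\Lambda_j$. Since $h$ is diagonal, $x^\pm=T_h(y^\pm)$ differ by the same reversal and have the same norms $a_i'=\|A_ix^\pm\|$. With $r^\pm=y^\pm-x^\pm$,
\begin{align*}
\sum_i\big(\lambda_ia_i'-\langle\zeta_i,A_ix^\pm\rangle\big)&\le h(x^\pm)-h(x)-\langle r,x^\pm-x\rangle\\
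&\le\langle r^\pm-r,x^\pm-x\rangle\le\|y^\pm-y\|^2\le CY^{2(j-k)}d_j.
\end{align*}
Averaging over the two signs removes $\Lambda_k\cup\Lambda_j$ from each inner product on the left. By Cauchy--Schwarz, what remains of it is at most $\lambda_ia_i'-c_{ki}\|A_ix^+_{\Lambda_j}\|$. Since $\|A_ix^+_{\Lambda_j}\|\ge Y^{j-k}s_{ij}/2$, we get $W_{kj}\le CY^{j-k}$.

The matrix $(W_{kj}Y^{2(k-j)})$ is similar to $W$. Its diagonal entries are at least $1/16$, and its other entries are at most $CY^{-|k-j|}$. For large $C_1$ it is strictly diagonally dominant, so it has rank $K+1$. This is a contradiction. \qed

\pf{Corollary \ref{cor-tune}}
The test signals in the last proof do not depend on $h$. Let $\bar m$ be their largest bandwidth. Let $f^*$ contain $\lceil\bar m/m\rceil$ copies of each test signal of bandwidth $m$. This uses at most $2J^2\bar m/m_0\le p$ components, whose bandwidths add up to at most $2J^2\bar m$. For every $h\in\mathcal H$, that proof gives $\E\|\hat f^h-f^*\|^2\ge c\,n^{c/K}\bar m$. The norm $\|\hat f^h-f^*\|$ is $1$-Lipschitz in $z$. It therefore falls more than $1+2\sqrt{\bar m}$ below its root mean square with probability at most $\exp(-2\bar m)$. Take a union bound, use $\bar m\ge m_{\alpha_2}$, and decrease $c$. \qed

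\pf{Proposition \ref{prop-low}}
Fix $\omega\in(2\alpha_2\vee1/2,1)$, and take $w_\ell$ and $\Omega$ as in \eqref{noise}, with $2^{k_*}\asymp\log n$ and $\Prob(\Omega^c)\le n^{-2}$. Let
\[
h(x)=\Big(\kappa\sum_\ell w_\ell x_\ell^2\Big)^{1/2},\qquad\kappa=\sum_\ell w_\ell^{-1}+2^{(1-\omega)k_*}.
\]
For $\theta\in\Theta_\alpha$, let $m\in[m_\alpha,2m_\alpha)$ be a power of two and $\theta'=\theta_{[1,m]}$. Then $\|\theta-\theta'\|^2\le m$. Since $\omega>2\alpha_2$ and $2^{k_*}\asymp\log n$, also $\sum_\ell w_\ell(\theta_\ell')^2\le Cm^{1+\omega}$. On $\Omega$,
\[
b=\kappa-\sum_{\ell>m}z_\ell^2/w_\ell\asymp m^{1-\omega}.
\]
If $\theta'=0$, take $(x,r)=(0,z)$. Otherwise let $u^2=\sum_\ell w_\ell(\theta_\ell')^2/b\le Cm^{2\omega}$. Put $r_\ell=w_\ell\theta_\ell/u$ for $\ell\le m$, $r_\ell=z_\ell$ for $\ell>m$, and $x_\ell=ur_\ell/w_\ell$. Then $\sum_\ell r_\ell^2/w_\ell=\kappa$, so $r\in\partial h(x)$. Moreover,
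\[
\|r_{[1,m]}\|^2\le m^\omega b\le Cm,\qquad\|x-\theta'\|^2=u^2\sum_{\ell>m}z_\ell^2/w_\ell^2\le Cm.
\]
Apply \eqref{cert}, and treat $\Omega^c$ as in the proof of Theorem \ref{th-upper}. \qed

\end{document}
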